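\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\newcommand{\bb}{\bm b}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bOmega}{\bm\Omega}
\newcommand{\bSigma}{\bm\Sigma}
\newcommand{\calL}{\mathcal L}
\newcommand{\tT}{\tilde T}

\title{\Large The Normal-Reference Bound for Two-Sample\\
High-Dimensional Covariance Testing: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normal-reference test of Zhang, Wang and Zhu compares two
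high-dimensional covariance matrices using a chi-square-type mixture as its
null distribution. Their main theorem bounds the error of this approximation,
in a smooth-function norm, by $3^{-1/4}(2\gamma)^{3/2}(1/n_1+1/n_2)^{1/2}$,
where $n_1,n_2$ are the sample sizes and $\gamma$ is a kurtosis bound. Its
proof relies on a universality theorem for generalized quadratic forms. We give
a self-contained proof of about one page, which combines Lindeberg's
replacement with three-point interpolation and the symmetry within each sample.
The proof yields the smaller bound $2\{\gamma/\min(n_1,n_2)\}^{1/2}$, in which
the power of $\gamma$ cannot be lowered. The common limiting distribution of
the statistic and the mixture is also derived directly.
\end{abstract}

\noindent{\bf KEY WORDS}: chi-square-type mixtures; covariance testing;
Lindeberg's method; normal-reference distribution; quadratic interpolation.

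\noindent{\bf Short Title}: A Short Proof of the Normal-Reference Bound.

\section{Introduction}\label{intro.sec}

When many correlated variables are measured on few individuals, a
sum-of-squares statistic need not be approximately normal, and a test that
treats it as normal may miss its nominal size by a wide margin. A
normal-reference test uses instead the distribution that the statistic would
have if its inputs were Gaussian with the same first two moments. To justify
such a test, one needs an error bound that is free of the dimension and of the
correlation structure.

We consider this question for two independent samples of $p$-dimensional
vectors,
\begin{equation}\label{samples}
\by_{i1},\ldots,\by_{in_i}\ \mbox{ i.i.d.},\qquad
\Cov(\by_{i1})=\bSigma_i,\qquad i=1,2,
\end{equation}
and the hypothesis $H_0:\bSigma_1=\bSigma_2$. \citet{Schott} and \citet{LC}
estimated $\tr\{(\bSigma_1-\bSigma_2)^2\}$ and used normal critical values.
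\citet{ZWZ} applied the statistic of \citet{CQ} to the vectors
$\by_{ij}\otimes\by_{ij}$ and calibrated it by its normal reference. Their
Theorem~1, restated as (\ref{old}) below, supplies the required error bound.
They deduced it from Theorem~S.1 of \citet{WX}, a universality theorem for sums
of general pairwise kernels. The deduction checks two sets of assumptions,
bounds four mixed fourth moments of the kernel, and evaluates the influence of
every observation.

The theorem of \citet{WX} rests on the replacement method of \citet{Lind},
which was carried over to nonlinear functions by \citet{Rotar}, \citet{Chat}
and \citet{MOO}. More recently, \citet{HAO} used this method for polynomials of
high-dimensional vectors, and \citet{PW} specialized their theory to a
two-sample normal reference. These two works bound the Kolmogorov distance, with
unspecified constants. \citet[proof of Lemma~4.4]{Liu} use replacement and a
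fourth-moment estimate for a one-sample quadratic form without diagonal terms.

In this paper we prove the theorem of \citet{ZWZ} from first principles. The
outline, in which one replaces an observation, bounds a moment of its
coefficient and sums the influences, is that of \citet{MOO} and \citet{WX}, and
we claim no credit for it. The simplification is that every step can be
expressed through one scalar $s_k$, the conditional standard deviation of the
statistic when all observations but the $k$th are held fixed. Interpolating the
test function at $0$ and $\pm s_k$ bounds the cost of a replacement by
$\sqrt{3\gamma}\,s_k^3/6$. The moments of $s_k$ are then controlled by using
twice the fact that a term repeated $j$ times in a sum of nonnegative terms is
at most $1/j$ of that sum. No theory of general kernels and no moment of a
pairwise product beyond its variance is needed, and the factor $\gamma^{3/2}$
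improves to $\gamma^{1/2}$. Polynomial interpolation has been used before in
normal approximation for smooth test functions; see \citet{MS}.

Section~\ref{main.sec} states the results, Section~\ref{remark.sec} comments on
their scope, and the Appendix contains the complete proofs.

\section{Main Results}\label{main.sec}

\subsection{Test statistic}

We keep the setting and notation of \citet{ZWZ}. The observations
(\ref{samples}) have mean zero and finite fourth moments. Write $n=n_1+n_2$ and
$m=\min(n_1,n_2)\ge2$, and put
\[
\bu_{ij}=\by_{ij}\otimes\by_{ij}-\vect(\bSigma_i),\qquad
\bOmega_i=\Cov(\bu_{i1}),\qquad \bOmega_n=\bOmega_1/n_1+\bOmega_2/n_2 .
\]
The vectors $\bu_{ij}$ are centered and independent. Under $H_0$ the test
statistic equals
\begin{equation}\label{stat}
T_{n,p,0}=\sum_{i=1}^2\frac{2}{n_i(n_i-1)}\sum_{1\le j<l\le n_i}
\bu_{ij}^\top\bu_{il}
-\frac{2}{n_1n_2}\sum_{j=1}^{n_1}\sum_{l=1}^{n_2}\bu_{1j}^\top\bu_{2l}.
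\end{equation}
Equivalently,
\begin{equation}\label{stat2}
T_{n,p,0}=\|\bar\bu_1-\bar\bu_2\|^2
-\tr(\hat\bOmega_1)/n_1-\tr(\hat\bOmega_2)/n_2,
\end{equation}
where $\bar\bu_i$ and $\hat\bOmega_i$ are the sample mean and the unbiased
sample covariance matrix of $\bu_{i1},\ldots,\bu_{in_i}$. Our results concern
$T_{n,p,0}$ and hold whether or not $H_0$ is true.

The normal reference $T^*_{n,p,0}$ is obtained by evaluating (\ref{stat}) at
independent vectors $\bu^*_{ij}\sim N_{p^2}(\bm 0,\bOmega_i)$, taken
independent of the data. As a quadratic form in centered Gaussian variables, it
is a chi-square-type mixture. The two statistics have mean zero and a common
variance $\sigma_T^2$, assumed positive. We standardize them as
$\tT_{n,p,0}=T_{n,p,0}/\sigma_T$ and $\tT^*_{n,p,0}=T^*_{n,p,0}/\sigma_T$.

\subsection{Asymptotic null distribution}

The distance between the laws of two random variables is measured by
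\[
\|\calL(X)-\calL(X^*)\|_3=\sup_f|\E f(X)-\E f(X^*)|,
\]
where $f$ ranges over the bounded, three times continuously differentiable
functions with $|f'|,|f''|,|f'''|\le1$. Let $c_{n,p,r}$, $r=1,\ldots,p^2$, be
the eigenvalues of $\bOmega_n/\{\tr(\bOmega_n^2)\}^{1/2}$, and set
$c_{n,p,r}=0$ for $r>p^2$. Only two of the four conditions of \citet{ZWZ} are
needed, and we retain their labels.
\begin{description}
\item[C2.] For some $1<\gamma<\infty$,
$\E\|\bm B\bu_{i1}\|^4\le\gamma(\E\|\bm B\bu_{i1}\|^2)^2$ for $i=1,2$ and
every real matrix $\bm B$ with $p^2$ columns.
\item[C3.] There are constants $c_1,c_2,\ldots$ such that
$\sup_r|c_{n,p,r}-c_r|\to0$.
\end{description}

\begin{thm}\label{bound.thm}
If Condition C2 holds, then for all $p\ge1$ and $n_1,n_2\ge2$,
\begin{equation}\label{new}
\|\calL(\tT_{n,p,0})-\calL(\tT^*_{n,p,0})\|_3
\le2\Big(\frac{\gamma}{m}\Big)^{1/2}.
\end{equation}
In particular,
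\begin{equation}\label{old}
\|\calL(\tT_{n,p,0})-\calL(\tT^*_{n,p,0})\|_3
\le\frac{(2\gamma)^{3/2}}{3^{1/4}}\Big(\frac1{n_1}+\frac1{n_2}\Big)^{1/2}.
\end{equation}
\end{thm}

\begin{rem}
Inequality (\ref{old}) is Theorem~1 of \citet{ZWZ}, with its original
hypothesis and constant. Their proof applies the moment bound of Condition C2
to the Gaussian vectors as well, which requires $\gamma\ge3$. The proof given
here also covers $1<\gamma<3$.
\end{rem}

The limiting distribution was identified by \citet[Corollary~1]{WX} and, in the
present setting, by \citet[Theorem~2]{ZWZ}. We include a direct proof so that
the passage from the data to the limit is self-contained. Below, $p$, $\gamma$
and the two populations may vary with the sample sizes.

\begin{thm}\label{limit.thm}
Suppose that $m\to\infty$ and Condition C3 holds. Then $\tT^*_{n,p,0}$
converges in distribution to
\[
\zeta=\Big(1-\sum_{r=1}^\infty c_r^2\Big)^{1/2}z_0
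+2^{-1/2}\sum_{r=1}^\infty c_r(z_r^2-1),
\]
where $z_0,z_1,\ldots$ are independent standard normal variables. If Condition
C2 also holds with $\gamma=o(m)$, then $\tT_{n,p,0}$ has the same limit.
\end{thm}

\begin{rem}\label{sharp.rem}
The requirement $\gamma=o(m)$ cannot be relaxed to $\gamma=O(m)$. Take $p=1$
and $n_1=n_2=m$. Let $y_{ij}$ be symmetric, with $y_{ij}^2$ equal to $0,1,2$
with probabilities $1/(2m)$, $1-1/m$, $1/(2m)$. Then $u_{ij}=y_{ij}^2-1$
satisfies $\E u_{ij}^2=\E u_{ij}^4=1/m$, so Condition C2 holds with $\gamma=m$.
Moreover,
\[
\Pr(\tT_{n,p,0}=0)\ge(1-1/m)^{2m}\ge1/16,
\]
while the first part of Theorem~\ref{limit.thm} shows that $\tT^*_{n,p,0}$
converges to $(z_1^2-1)/\sqrt2$, which has no atoms. No subsequence of
$\tT_{n,p,0}$ can have this limit, so the left side of (\ref{new}) stays
bounded away from zero as $m\to\infty$. Hence (\ref{new}) cannot be replaced by
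$C\gamma^{a}m^{-1/2}$ with an absolute constant $C$ and $a<1/2$.
\end{rem}

\section{Concluding Remarks}\label{remark.sec}

The proof of Theorem~\ref{bound.thm} uses neither the Kronecker structure of
the $\bu_{ij}$ nor the values of the weights in (\ref{stat}). It needs only
that the weight of a pair is determined by the samples to which its two members
belong. Thus (\ref{new}) also holds for tests of mean vectors, and for
statistics of this form built from any number of samples, with the same
constant and with $m$ the smallest sample size.

Remark~\ref{sharp.rem} concerns the dependence on $\gamma$; we do not claim that
the rate $m^{-1/2}$ is optimal for fixed $\gamma$. The estimation of the
reference distribution, the power of the test and the effect of subtracting
sample means are not studied here.

\appendix
\section*{APPENDIX: Technical Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

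\begin{proof}[Proof of Theorem~\ref{bound.thm}]
Fix $f$ as in the definition of $\|\cdot\|_3$. Since $|f'|\le1$ and both
statistics have second moment one,
$|\E f(\tT_{n,p,0})-\E f(\tT^*_{n,p,0})|\le2$. In proving (\ref{new}) we may
therefore assume that $\gamma\le m$.

List the $\bu_{ij}$ as $\bxi_1,\ldots,\bxi_n$ and their Gaussian counterparts
as $\bxi_1^*,\ldots,\bxi_n^*$, and let $\bOmega_{(k)}=\Cov(\bxi_k)$. By
(\ref{stat}), $\tT_{n,p,0}=Q(\bxi_1,\ldots,\bxi_n)$, where
$Q(\bx_1,\ldots,\bx_n)=\sum_{k<l}a_{kl}\bx_k^\top\bx_l$ and $a_{kl}=a_{lk}$
depends only on the samples containing $k$ and $l$. Put
$H_k=Q(\bxi_1,\ldots,\bxi_k,\bxi^*_{k+1},\ldots,\bxi^*_n)$, so that
$H_n=\tT_{n,p,0}$ and $H_0=\tT^*_{n,p,0}$. Then
\[
H_k=R_k+\bv_k^\top\bxi_k,\qquad H_{k-1}=R_k+\bv_k^\top\bxi_k^*,\qquad
\bv_k=\sum_{l<k}a_{kl}\bxi_l+\sum_{l>k}a_{kl}\bxi_l^*,
\]
where $R_k$ collects the terms without the index $k$. The pair $(R_k,\bv_k)$ is
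independent of $(\bxi_k,\bxi_k^*)$. Define $s_k=\|\bOmega_{(k)}^{1/2}\bv_k\|$.

\medskip\noindent\emph{Step 1: one replacement.}
Condition on $(R_k,\bv_k)$ and write $s=s_k$. The variables
$X=\bv_k^\top\bxi_k$ and $X^*=\bv_k^\top\bxi_k^*$ have mean zero and variance
$s^2$. Also $\E X^4\le\gamma s^4$ by Condition C2, and $\E X^{*4}=3s^4$. If
$s=0$, both variables vanish. Otherwise let $g$ be the polynomial of degree at
most two that agrees with $f(R_k+\cdot)$ at $0,s,-s$. Then
$\E g(X)=\E g(X^*)$, and the remainder formula for interpolation gives
\[
|f(R_k+x)-g(x)|\le|x(x^2-s^2)|/6\qquad\mbox{for all real }x.
\]
(For $x\ne0,\pm s$, choose $\lambda$ so that
$f(R_k+t)-g(t)-\lambda t(t^2-s^2)$ has a fourth zero at $t=x$. By Rolle's
theorem its third derivative vanishes somewhere, so $|6\lambda|\le1$.) By the
Cauchy--Schwarz inequality, $\E|X(X^2-s^2)|\le s(\E X^4-s^4)^{1/2}$, and
likewise for $X^*$. Averaging over $(R_k,\bv_k)$, we obtain
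\begin{equation}\label{A1}
|\E f(H_k)-\E f(H_{k-1})|\le\frac{\sqrt{\gamma-1}+\sqrt2}{6}\,\E s_k^3
\le\frac{\sqrt{3\gamma}}{6}\,\E s_k^3,
\end{equation}
where the last step is the Cauchy--Schwarz inequality for the vectors
$(\sqrt{\gamma-1},1)$ and $(1,\sqrt2)$.

\medskip\noindent\emph{Step 2: the third moment of $s_k$.}
Any coordinate $Y$ of $\bOmega_{(k)}^{1/2}\bv_k$ is a sum $\sum_{l\ne k}Z_l$ of
independent centered variables, where $Z_l$ is $a_{kl}\bb^\top\bxi_l$ or
$a_{kl}\bb^\top\bxi_l^*$ for a fixed vector $\bb$. The variance $\tau_l$ of
$Z_l$ depends only on the sample containing $l$, and each sample has at least
$m-1$ indices other than $k$. Hence $\tau_l\le\E Y^2/(m-1)$. The quantity
$\E Z_l^4-3\tau_l^2$ is zero for a Gaussian term, and at most $\gamma\tau_l^2$
for the others by Condition C2. Since $\gamma\le m\le2(m-1)$,
\[
\E Y^4=3(\E Y^2)^2+\sum_{l\ne k}(\E Z_l^4-3\tau_l^2)
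\le\Big(3+\frac{\gamma}{m-1}\Big)(\E Y^2)^2\le5(\E Y^2)^2 .
\]
As $s_k^2$ is the sum of $Y^2$ over the coordinates, the triangle inequality in
$L^2$ gives $(\E s_k^4)^{1/2}\le\sqrt5\,\E s_k^2$. Therefore
\begin{equation}\label{A2}
\E s_k^3\le(\E s_k^2)^{1/2}(\E s_k^4)^{1/2}\le\sqrt5\,(\E s_k^2)^{3/2}.
\end{equation}

\medskip\noindent\emph{Step 3: summation.}
We have
\[
\E s_k^2=\sum_{l\ne k}a_{kl}^2\tr(\bOmega_{(k)}\bOmega_{(l)})
=\sum_{l\ne k}\Var(a_{kl}\bxi_k^\top\bxi_l).
\]
The products $\bxi_k^\top\bxi_l$, $k<l$, are uncorrelated, so
$\sum_k\E s_k^2=2\Var(\tT_{n,p,0})=2$. The value of $\E s_k^2$ depends only on
the sample containing $k$, so $\E s_k^2\le2/m$. Summing (\ref{A1}) over $k$ and
using (\ref{A2}) now gives
\[
|\E f(H_n)-\E f(H_0)|
\le\frac{\sqrt{15\gamma}}{6}\Big(\frac2m\Big)^{1/2}\sum_{k=1}^n\E s_k^2
=\Big(\frac{10\gamma}{3m}\Big)^{1/2}\le2\Big(\frac\gamma m\Big)^{1/2}.
\]
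This proves (\ref{new}). Inequality (\ref{old}) follows because $\gamma>1$,
$1/m\le1/n_1+1/n_2$ and $2<2^{3/2}3^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{limit.thm}]
Applying (\ref{stat2}) to the Gaussian samples gives $T^*_{n,p,0}=A-D$, where
\[
A=\|\bar\bu_1^*-\bar\bu_2^*\|^2-\tr(\bOmega_n),\qquad
D=\sum_{i=1}^2\tr(\hat\bOmega_i^*-\bOmega_i)/n_i .
\]
These variables are centered. They are independent, because Gaussian sample
means are independent of the sample covariance matrices. Their variances satisfy
\[
\Var(A)=2\tr(\bOmega_n^2),\qquad
\Var(D)=\sum_{i=1}^2\frac{2\tr(\bOmega_i^2)}{n_i^2(n_i-1)}
\le\frac{\Var(A)}{m-1}.
\]
By Slutsky's theorem it suffices to find the limit of
$W=A/\{\Var(A)\}^{1/2}$, which has the law of
$2^{-1/2}\sum_rc_{n,p,r}(z_r^2-1)$.

The characteristic function of $(z_1^2-1)/\sqrt2$ is $\exp\{-x^2/2+\psi(x)\}$,
where, with the principal logarithm,
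\[
\psi(x)=\frac{x^2}{2}-\frac{\mathrm ix}{\sqrt2}
-\frac12\log(1-\sqrt2\,\mathrm ix),\qquad
|\psi'(x)|=\frac{\sqrt2\,x^2}{|1-\sqrt2\,\mathrm ix|}\le\sqrt2\,x^2 .
\]
We have $\sum_rc_{n,p,r}^2=1$, so $\sum_rc_r^2\le1$ by Fatou's lemma and the
series defining $\zeta$ converges in $L^2$. Consequently,
\[
\E e^{\mathrm itW}=\exp\Big\{-\frac{t^2}2+\sum_r\psi(tc_{n,p,r})\Big\},\qquad
\E e^{\mathrm it\zeta}=\exp\Big\{-\frac{t^2}2+\sum_r\psi(tc_r)\Big\}.
\]
The two exponents differ in absolute value by at most
\[
\sqrt2\,|t|^3\sum_r|c_{n,p,r}-c_r|\,(c_{n,p,r}^2+c_r^2)
\le2\sqrt2\,|t|^3\sup_r|c_{n,p,r}-c_r|\to0 .
\]
L\'evy's continuity theorem gives the first assertion. For the second, apply
(\ref{new}) to $\cos(tx)$ and $\sin(tx)$, each divided by $\max(1,|t|^3)$. When
$\gamma=o(m)$, the characteristic functions of $\tT_{n,p,0}$ and
$\tT^*_{n,p,0}$ then have the same pointwise limit.
\end{proof}

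\end{document}
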